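# Sharp thresholds for estimating impact via robust scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust scaling estimates the difference between two groups on a latent trait, known as impact, from the value on which the largest number of test items agree. Halpin (2024b) stated that a bi-square estimator is consistent whenever this modal value is unique. This paper determines how much precision is needed to find the mode, and makes three contributions. First, the bi-square estimator is shown to be inconsistent in general under its usual tuning. Second, a new estimator is shown to be consistent under Halpin's condition, and uniformly consistent in a normal model with a growing number of items. Third, a matching lower bound is proved for all estimators. Suppose that there are $m$ items, that the mode leads by $g=o(m)$ items, and that distinct item-level values are at least $r$ standard errors apart. The critical value of $r^2$ is $8\log(m/g^2)$ when $g\ll\sqrt m$, and $4\pi^2/\log(g^2/m)$ when $g\gg\sqrt m$. Both constants are exact, and no limit is placed on the proportion of items with differential item functioning.

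## 1 Introduction

When a test is calibrated separately in two groups, each item supplies its own estimate of impact. Items without differential item functioning (DIF) all estimate the same number, so it is natural to look for impact where the estimates gather. Halpin (2024b) built an effect size for differential test functioning (DTF) on this idea. His Theorem 1 states that the RDIF estimator of Halpin (2024a) is consistent if the item-level values have a unique mode. He cautioned that the argument needs standard errors that are small relative to the gaps between these values, and that it uses a tuning parameter which depends on the unknown smallest gap.

This paper asks how small the standard errors have to be. The answer depends on the number of items $g$ by which the mode leads its nearest competitor. When $g=1$, finding the mode is as hard as assigning every item to its correct value. The requirement weakens as $g$ approaches $\sqrt m$. Beyond that point, the mode can be found even when neighboring values are a vanishing fraction of a standard error apart.

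The unique-mode condition is known as the plurality rule in research on instrumental variables (Guo et al., 2018; Hartwig et al., 2017). Burman et al. (2026) recently proved asymptotic normality of a smoothed mode under this rule, holding the number of candidates and the gaps fixed. Kotekal and Gao (2024) obtained minimax rates for many normal means without any gap, but they require a majority to share the target value. Related work on normal mixtures addresses other targets. Ndaoud (2022) found the threshold for recovering all labels with two components, which is $r^2=8\log m$ in one dimension. Qiao et al. (2022) showed that separation of order $1/\sqrt{\log k}$ is critical for learning $k$ equally weighted components on the line from polynomially many observations. Gassiat and Naulet (2026) studied estimation of the number of components. To my knowledge, the threshold for the mode as a function of its lead has not been determined.

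The next section sets up the problem and examines the RDIF estimator. The new estimator and the lower bound follow, and proofs are collected in the Appendix.

## 2 Impact in terms of the mode

In the two-parameter logistic model, let $a_{i1},a_{i2}$ and $b_{i1},b_{i2}$ be the slopes and intercepts of item $i$ in the two groups. The item-level scaling functions are

$$\delta_i=\frac{b_{i1}-b_{i2}}{\sqrt{(a_{i1}^2+a_{i2}^2)/2}},\qquad i=1,\dots,m.$$

An item without DIF has $\delta_i=\delta_0$, the standardized group-mean difference. Throughout, $\delta_0$ is assumed to be the unique mode of $\delta=(\delta_1,\dots,\delta_m)$. The following terms apply to any vector.

- Its *atoms* are its distinct values. The *count* of an atom is the number of coordinates equal to it.
- Its *margin* is the largest count minus the second largest (or $m$ if there is one atom).
- Its *separation* is the smallest distance between atoms (or $\infty$ if there is one atom).

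Let $\mathcal C(g,\epsilon)$ be the set of vectors in $\mathbb R^m$ with margin at least $g\ge1$ and separation at least $\epsilon$. Halpin's condition is that $\delta\in\mathcal C(1,\epsilon)$ for some $\epsilon>0$.

Let $\hat\delta_i$ be the estimates from $n$ respondents. Following the loss function in the appendix of Halpin (2024b), $\hat\delta_{RDIF}$ is a global maximizer of

$$Q(t)=\sum_iK\{(\hat\delta_i-t)/k_i\},\qquad K(x)=(1-x^2)_+^3,$$

where $k_i$ is $z$ times the standard error of $\hat\delta_i$. The usual tuning takes $z$ to be a fixed normal quantile.

**Proposition 1.** *Fix $m$ and $\delta$. Suppose that $\sqrt n(\hat\delta-\delta)$ has a nonsingular normal limit and that each $\sqrt n\,k_i$ converges in probability to a positive constant. If two items share a non-modal value, then $\hat\delta_{RDIF}$ is not consistent for $\delta_0$.*

For example, consistency fails at $\delta=(0,0,0,1,1)$, although fewer than half of the items have DIF. Halpin's theorem therefore does not hold for the tuning in its statement. His proof replaces $k_i$ by $\max\{k_i,\epsilon/2\}$, which defines a different estimator.

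To study long tests, this paper uses the sampling model

$$\hat\delta_i=\delta_i+W+\sigma_iZ_i+R_i \tag{1}$$

with the following assumptions.

- **A1.** The $Z_i$ are jointly normal with mean zero and variance one. Their correlation matrix is unknown, and its eigenvalues are at most a constant $\Lambda$.
- **A2.** The $\sigma_i>0$ are known. Write $\sigma=\max_i\sigma_i$.
- **A3.** The remainders satisfy $\sum_i|R_i|=O_p(\sigma)$.

The random variable $W$ is arbitrary. It accommodates error shared by all items, such as sampling error in the group means of the trait. All quantities except $\Lambda$ may vary with $m$. The results are expressed through

$$r=\epsilon/\sigma\qquad\text{and}\qquad\kappa=g^2/m.$$

If $\sigma^2=V/n$, then $r^2=n\epsilon^2/V$, so a threshold for $r^2$ is a threshold for the sample size.

## 3 Estimating impact at the threshold

The estimator finds the most widely separated configuration that fits the empirical distribution of the $\hat\delta_i$, and reports its mode. Seeking the simplest distribution in a confidence band is an idea of Donoho (1988). The band used here narrows between clusters, where the number of estimates to the left of a point has small variance.

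Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $X_i=\hat\delta_i/\sigma$ and $\tau_i=(1-\sigma_i^2/\sigma^2)^{1/2}$. For $\theta\in\mathbb R^m$, define

$$\hat F(t)=\sum_i\Phi\Big(\frac{t-X_i}{\tau_i}\Big),\qquad F_\theta(t)=\sum_i\Phi(t-\theta_i),\qquad v_\theta(t)=\sum_i\Phi(t-\theta_i)\Phi(\theta_i-t).$$

A term with $\tau_i=0$ is read as $1\{X_i\le t\}$. Given a tuning parameter $\lambda\ge2$, set $L_u=\lambda+2\log(m/u)$. The numbers $u\ge1$ among $m,m/2,m/4,\dots$ are called *levels*. A vector $\theta$ is *compatible* if, at every level,

$$\int\Big(|\hat F-F_\theta|-L_u\sqrt{u+v_\theta}\Big)_+dt\le L_u\sqrt u. \tag{2}$$

The estimator $\hat\delta_M$ is defined in three steps.

1. Among compatible vectors, choose $\tilde\theta$ whose separation is at least $1-1/m$ times the supremum. Separations above $m$ are counted as $m$.
2. If $\tilde\theta$ exists and has margin at least $g_0=(\lambda+\log m)^3$, return $\sigma$ times its mode.
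3. Otherwise, sort the $X_i$ and cut at every gap longer than $\lambda$. Return the mean of the $\hat\delta_i$ in a largest block.

The results hold for every choice in Step 1. Step 3 is single-linkage clustering, and selection of a largest cluster has been used for instruments by Apfel and Liang (2024).

First consider Halpin's setting, with $m$ and $\delta$ fixed and $\hat\delta-\delta=O_p(n^{-1/2})$. Take $\sigma$ of order $n^{-1/2}$, and let $\lambda\to\infty$ with $\lambda=o(\sqrt n)$. Eventually $g_0>m$, so Step 3 is used. Differences between the $X_i$ are $O_p(1)$ within an atom and of order $\sqrt n$ between atoms. With probability tending to one, $\hat\delta_M$ is therefore the mean of the modal items, and it is consistent. The main theorem covers growing $m$ and shrinking gaps.

**Theorem 1.** *Assume (1) and A1–A3, and fix $\eta>0$. Let $m\to\infty$ and $\lambda\to\infty$ with $\lambda=o(\sqrt{\log m})$. Suppose that either*

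*(a) $\kappa=O(1)$, $\ r^2\ge8(1+\eta)\log(1/\kappa)$, and $\log\lambda=o(r^2)$; or*

*(b) $\kappa\to\infty$, $\ r^2\ge4\pi^2(1+\eta)/\log\kappa$, and $\log\lambda=o(\log\kappa)$.*

*Then, along every sequence $\delta\in\mathcal C(g,\epsilon)$,*

$$\hat\delta_M=\delta_0+W+O_p(\min\{\sigma,\epsilon\}).$$

Thus $\hat\delta_M$ is uniformly consistent when $\sigma\to0$ and $W=o_p(1)$. The conditions on $\lambda$ ask only that it grow slowly, and the estimator does not otherwise use $g$, $\epsilon$, or $\Lambda$. For example, $\lambda=\log\log m$ works simultaneously for all $g=m^\gamma$ with $\gamma\ne1/2$.

The theorem also applies to Halpin's DTF effect size $\Delta=m^{-1}\sum_i\delta_i-\delta_0$. The shared error cancels, giving $m^{-1}\sum_i\hat\delta_i-\hat\delta_M=\Delta+O_p(\sigma)$.

## 4 Optimality of the threshold

The *independent model* is the case of (1) with $W=R_i=0$, $\sigma_i=\sigma$, and independent $Z_i$. Even there, Theorem 1 cannot be improved.

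**Theorem 2.** *In the independent model, let $m\to\infty$, $g=o(m)$, and $H\ge\sigma\sqrt m$. Fix $\eta\in(0,1)$. Suppose that either*

*(a) $\kappa\to0$ and $r^2\le8(1-\eta)\log(1/\kappa)$; or*

*(b) $\kappa\to\infty$ and $r^2\le4\pi^2(1-\eta)/\log\kappa$.*

*Then every estimator $\tilde\delta$ satisfies*

$$\sup_{\delta\in\mathcal C(g,\epsilon)\cap[-2H,2H]^m}P\big(|\tilde\delta-\delta_0|\ge H/2\big)\ge\tfrac12-o(1).$$

*If instead $\kappa\asymp1$ and $r=O(1)$, the supremum is bounded away from zero.*

When $\sigma\asymp n^{-1/2}$ and $m=O(n)$, the number $H$ can be constant. Below the threshold, uniform consistency then fails even for bounded DIF effects. Table 1 summarizes the two theorems.

**Table 1.** Precision required for uniform consistency.

| Margin | Critical value of $r^2$ |
|---|---|
| $g=1$ (a unique mode) | $8\log m$ |
| $g=m^\gamma$, $0<\gamma<1/2$ | $8(1-2\gamma)\log m$ |
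| $g\asymp\sqrt m$ | must diverge, at any rate |
| $g=m^\gamma$, $1/2<\gamma<1$ | $4\pi^2/\{(2\gamma-1)\log m\}$ |

Halpin (2024b) also asked about tests in which most items have DIF. When the modal items are a vanishing fraction of the test, their number takes the place of $m$.

**Corollary 1.** *Restrict $\mathcal C(g,\epsilon)$ to vectors whose modal count is at most $s$. Suppose that $s=m^{\alpha+o(1)}$ and $g=m^{\gamma+o(1)}$, where $0<\gamma<\alpha<1$ and $2\gamma\ne\alpha$. With $\kappa=g^2/s$ and $\lambda=\log\log m$, parts (a) and (b) of both theorems continue to hold, omitting the restriction to $[-2H,2H]^m$.*

Finally, changing $z$ does not make the bi-square optimal.

**Proposition 2.** *In the independent model, let $\kappa\to0$ and $r^2=O(\sqrt m/g)$. For every sequence of constants $z\ge1$, there are $\delta\in\mathcal C(g,\epsilon)$ for which $P(|\hat\delta_{RDIF}-\delta_0|>1)$ is bounded away from zero.*

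Under the unique-mode condition alone, the bi-square thus needs $r^2\gg\sqrt m$, whereas $\hat\delta_M$ needs only $r^2\ge8(1+\eta)\log m$.

## 5 Conclusion

This paper has replaced a pointwise consistency statement for robust scaling with a threshold that is necessary and sufficient, including its constant, for margins of smaller order than the test length. The threshold is attained with unequal standard errors, a shared error, and unknown correlations with bounded eigenvalues.

Several limitations remain. For growing $m$, model (1) is assumed and has not been derived from the item response likelihood. Step 1 is a nonconvex search for which no efficient algorithm is claimed, and on short tests the estimator reduces to Step 3. Theorem 1 also covers margins proportional to $m$, but Theorem 2 does not establish optimality in that case.

## 6 Appendix

Except in the proof of Proposition 1, units are chosen so that $\sigma=1$. Positive constants $c$ and $C$ may change from line to line and do not depend on $m$. Two published inequalities are used.

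**Gaussian Hölder inequality** (Chen et al., 2015, Theorem 1(i)). Under A1, nonnegative measurable functions $f_i$ satisfy

$$\mathbb E\prod_if_i(Z_i)\le\prod_i\{\mathbb Ef_i(Z_i)^\Lambda\}^{1/\Lambda}. \tag{3}$$

**Ingham's inequality** (Ingham, 1936). For each $a>0$ there is $c_a>0$ such that, for any finitely many real $x_j$ at mutual distances at least one and any complex $w_j$,

$$\int_{-\pi-a}^{\pi+a}\Big|\sum_jw_je^{i\omega x_j}\Big|^2d\omega\ge c_a\sum_j|w_j|^2. \tag{4}$$

### 6.1 Proof of Theorem 1

Lemma 1 shows that the true configuration is compatible. Lemmas 2 and 3 show that two compatible, separated configurations have nearly the same large counts. Lemma 4 handles Step 3.

**Lemma 1.** *The vector $\theta_i=\delta_i+W$ is compatible with probability at least $1-Ce^{-\lambda}-P(\sum_i|R_i|>\lambda-1)$.*

**Proof of Lemma 1.** Translating the data and $\theta$ together leaves (2) unchanged, so take $W=0$. First suppose that all $R_i=0$. Then $D(t)=\hat F(t)-F_\theta(t)$ is the sum of

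$$Y_i=\Phi\{(t-X_i)/\tau_i\}-\Phi(t-\theta_i).$$

Since $\sigma_i^2+\tau_i^2=1$, each $Y_i$ has mean zero. Also $|Y_i|\le1$ and $\operatorname{Var}Y_i\le\Phi(t-\theta_i)\Phi(\theta_i-t)$. For $|y|\le1$, Taylor's theorem gives $\mathbb Ee^{\Lambda yY_i}\le\exp(Cy^2\operatorname{Var}Y_i)$. By (3), $\mathbb Ee^{yD}\le\exp(Cy^2v_\theta)$. With $b=\sqrt{u+v_\theta}\ge1$, it follows that

$$\mathbb E\{\cosh(D/b)-1\}\le Cv_\theta/b^2.$$

For $L\ge1$ we have $(|x|-L)_+\le Ce^{-L}(\cosh x-1)$. Hence

$$\mathbb E(|D|-L_ub)_+\le Ce^{-L_u}v_\theta/\sqrt u.$$

Now $\int v_\theta=m/\sqrt\pi$. By Markov's inequality, the integral in (2) exceeds $\sqrt u$ with probability at most $Ce^{-L_u}m/u=Ce^{-\lambda}u/m$. These probabilities sum over levels to at most $Ce^{-\lambda}$.

Restoring the remainders changes $\hat F$ by at most $\sum_i|R_i|$ in $L^1$. The result follows because $\sqrt u+\lambda-1\le L_u\sqrt u$. $\square$

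For the next two lemmas, let $\theta$ and $\theta'$ be compatible vectors with separation at least $r$. Write $N_x$ and $N'_y$ for their counts, $S$ for the largest count in either vector, and $\rho=\min\{r,1\}$. Let $\nu$ be the counting measure of $\theta$ minus that of $\theta'$, and put $G=F_\theta-F_{\theta'}$. Fix a level $u$.

If $v_\theta,v_{\theta'}\le V$ on the support of a function $k$, then (2) gives

$$\Big|\int Gk\Big|\le2L_u\sqrt{u+V}\,\big(\|k\|_1+\|k\|_\infty\big). \tag{5}$$

If $t$ is at distance at least $d\ge0$ from the atoms $x$ of $\theta$, then separation gives

$$\sum_xe^{-(t-x)^2/2}\le C\rho^{-1}e^{-d^2/2},\qquad v_\theta(t)\le CS\rho^{-1}e^{-d^2/2}. \tag{6}$$

The same holds for $\theta'$. The next lemma is related to the extension of (4) to close pairs by Baiocchi et al. (1999). The frequency $2\pi/\rho$ in its proof is the super-resolution threshold of Moitra (2015).

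**Lemma 2.** *For each $\zeta>0$ there is a constant $C_\zeta$ with the following property. Put*

$$E=C_\zeta L_u\sqrt{u+S}\,\exp\{2\pi^2(1+\zeta)/\rho^2\}.$$

*For each atom $x$ of $\theta$ with $N_x>E$, there is an atom $y$ of $\theta'$ with $N_x|x-y|\le\rho E/4$ and $|N_x-N'_y|\le E$. The same holds with the vectors interchanged.*

Such atoms are called *partners*. They are less than $\rho/4$ apart, so an atom has at most one partner.

**Proof of Lemma 2.** Let $q$ be continuous and integrable, with Fourier transform supported in $[-T,T]$, where $T\ge1$. Choose a smooth $\chi$ that equals one on $[-T,T]$, vanishes outside $[-T-1,T+1]$, and is bounded together with its first two derivatives by an absolute constant. Let $J$ have Fourier transform $\chi(\omega)e^{\omega^2/2}$. Fourier inversion and two integrations by parts give

$$(1+t^2)|J'(t)|\le CT^4e^{(T+1)^2/2}.$$

Since $q*J*\phi=q$, we have $\int q\,d\nu=\int(q*J)G'=-\int(q*J')G$. Equations (5) and (6) yield

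$$\Big|\int q\,d\nu\Big|\le CL_u\sqrt{(u+S)/\rho}\;T^4e^{(T+1)^2/2}\|q\|_1. \tag{7}$$

Choose $a\in(0,1)$ with $(2\pi+4a)^2<4\pi^2(1+\zeta)$. To construct test functions, use the coordinate $(t-x)/\rho$. In this coordinate $x=0$, and both sets of atoms have separation at least one.

For any finite set of separation at least one that contains zero, there is a function

$$h(t)=\int_{-\pi-a}^{\pi+a}\psi(\omega)e^{i\omega t}d\omega,\qquad\|\psi\|_2^2\le1/c_a,$$

that equals one at zero and vanishes on the rest of the set. Indeed, (4) bounds the inverse Gram matrix of the exponentials by $1/c_a$, and $\psi$ can be taken from the dual basis. The norms $\|h\|_2$, $\|h\|_\infty$, and $\|h'\|_\infty$ are bounded in terms of $a$.

Take one such function for the atoms of $\theta$. Take another for the set consisting of zero and the atoms of $\theta'$ outside $(-1,1)$. Let $p$ be their product. At most two atoms of $\theta'$ lie in $(-1,1)$. If there are two, one of them, $y_2$, has $|y_2|\ge1/2$, and we further multiply $p$ by $\sin\{a(t-y_2)\}/\sin(-ay_2)$.

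Now $p(0)=1$ and $\|p\|_1+\|p'\|_\infty\le C$. Moreover, $p$ vanishes at all other atoms of $\theta$, and at all atoms of $\theta'$ except possibly one, $y\in(-1,1)$. Both $p(t)$ and $p(t)\sin\{a(t-y)\}$ have frequencies bounded by $2\pi+4a$.

In the original coordinate, apply (7) to these functions with $T=(2\pi+4a)/\rho$. By the choice of $a$, the right side of (7) is at most

$$E_0=CL_u\sqrt{u+S}\exp\{2\pi^2(1+\zeta)/\rho^2\}.$$

If there is no atom $y$, this gives $N_x\le E_0$. Otherwise it gives

$$|N_x-N'_yp(y)|\le E_0,\qquad N_x|\sin(ay)|\le E_0.$$

Thus $N_x|y|\le CE_0$ and $N_x|p(y)-1|\le CE_0$. If $N_x$ exceeds a large multiple of $E_0$, then $|p(y)|\ge1/2$ and

$$\tfrac12|N_x-N'_y|\le N_x|p(y)-1|+|N_x-N'_yp(y)|\le CE_0.$$

Taking $E$ to be a sufficiently large multiple of $E_0$ completes the proof. $\square$

**Lemma 3.** *If $r\ge8$, the partners supplied by Lemma 2 with $\zeta=1$ satisfy*

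$$|N_x-N'_y|\le CL_u\big\{\sqrt u+\sqrt S\,e^{-(r-2)^2/16}\big\}.$$

**Proof of Lemma 3.** Here $E=CL_u\sqrt{u+S}$. Let $I_\pm$ be the unit intervals centered at $x\pm r/2$. Every atom of either vector is at distance at least $d=r/2-1$ from these intervals. Only $x$ and $y$ lie between them.

Put $\Psi(t)=\Phi(t)-1\{t\ge0\}$, so that $G(t)-\nu((-\infty,t])=(\Psi*\nu)(t)$. Split the atoms into pairs of partners and unpaired atoms, the latter having counts at most $E$. For $t\in I_\pm$, a pair $(x',y')$ at distance $d'$ from $t$ contributes at most

$$|N_{x'}-N'_{y'}|\Phi(-d')+\min\{N_{x'},N'_{y'}\}|x'-y'|\phi(d')\le Ee^{-d'^2/2}$$

in absolute value. An unpaired atom obeys the same final bound. By (6), $|\Psi*\nu|\le CEe^{-d^2/2}$ on $I_\pm$. Consequently, with $k=1_{I_+}-1_{I_-}$,

$$\Big|\int Gk-(N_x-N'_y)\Big|\le CEe^{-d^2/2}.$$

Apply (5) with $V=CSe^{-d^2/2}$, which is allowed by (6). $\square$

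**Lemma 4.** *Fix a set of items and $h\ge2$. The probability that their ordered errors $\sigma_iZ_i$ have a gap longer than $2h$ is at most $Ce^{-h^2/4}$.*

**Proof of Lemma 4.** For $j\ge0$, let $M_j=\sum_iP(\sigma_iZ_i>jh)$, summing over the set. Put $q=e^{-h^2/2}\le1/2$. Since $\sigma_i\le1$ and $\Phi(-x-y)\le e^{-y^2/2}\Phi(-x)$ for $x,y\ge0$, we have $M_{j+1}\le qM_j$.

Let $B_j$ be the event that $(jh,(j+1)h]$ contains no error while some error lies to its right. The expected number of errors in this cell is at least $M_j/2$. By (3), the cell is empty with probability at most $e^{-M_j/(2\Lambda)}$. Hence

$$P(B_j)\le\min\{qM_j,\,2\Lambda/M_j\}.$$

Summing separately over $M_j<q^{-1/2}$ and $M_j\ge q^{-1/2}$ gives $\sum_jP(B_j)\le(2+4\Lambda)\sqrt q$. The negative half-line is treated in the same way. Outside these events, the occupied cells are contiguous, so no gap exceeds $2h$. $\square$

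**Completion of the proof.** Work on the event that $\theta_i=\delta_i+W$ is compatible, whose probability tends to one by Lemma 1. Then $\tilde\theta$ exists, and both vectors have separation at least $(1-1/m)\min\{r,m\}$. After decreasing $r$ and halving $\eta$, we may assume that both have separation at least $r$. In case (b), we may also assume $r^2=4\pi^2(1+\eta)/\log\kappa$.

Put $g_*=\max\{g,g_0\}$. The following property holds for large $m$.

> **(P)** If $S\ge g_*$, every atom of $\theta$ or $\tilde\theta$ with count at least $S/4$ has a partner whose count differs by at most $g_*/8$.

In case (b), use Lemma 2 with $u=m$ and $\zeta=\eta/2$. Property (P) follows from

$$E\le C\lambda\sqrt m\,\kappa^{(1+\zeta)/(2+2\eta)}=C\lambda g\kappa^{-c}=o(g).$$

In case (a), $r\to\infty$. Put $A=\lambda+\max\{0,\log(1/\kappa)\}$. Then $A\to\infty$, $A^3\le g_0$, and $\log A=o(r^2)$. Since $g_*^2=O(m)$, there is a level $u$ between $g_*^2/(2A^3)$ and $g_*^2/A^3$. At this level $L_u=O(A)$, so $L_u\sqrt u=o(g_*)$. If $S\ge g_*\ge A^3$, then $E=O(L_u\sqrt u+A\sqrt S)=o(S)$, and the required partners exist. Using $S\le m=g^2/\kappa$, Lemma 3 bounds the difference of their counts by

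$$o(g_*)+CAg\exp\Big\{\frac{r^2}{16(1+\eta)}-\frac{(r-2)^2}{16}\Big\}=o(g_*).$$

This proves (P).

Suppose next that one of the two vectors has margin at least $g_*$, so that $S\ge g_*$. By (P), its mode $x$ has count $N\ge S-g_*/8$. The partner of $x$ has count at least $N-g_*/8\ge3S/4$. Any other atom of the second vector either has count below $S/4$, or has a partner other than $x$ and hence count at most $N-7g_*/8$. Thus the two modes are partners, and the second vector has margin at least $g_*/2$.

If $g\ge g_0$, apply this conclusion to $\theta$. If $g<g_0$ and Step 2 is used, apply it to $\tilde\theta$. It follows that Step 2, whenever used, returns a value within $\rho/4$ of $\delta_0+W$. It also follows that Step 3 is used only if $g<2g_0$.

It remains to consider $g<2g_0$. Here case (a) applies and $\log(1/\kappa)\sim\log m$, so $r\ge(2+c)\sqrt{2\log m}$. With probability tending to one, $\max_i|Z_i|\le\sqrt{2\log m}$ and $\max_i|R_i|\le\lambda/4$. Since $\lambda=o(\sqrt{\log m})$, no block then contains items from different atoms. By Lemma 4 with $h=\lambda/4$, the modal items form one block with probability tending to one. This block is the unique largest, and its mean is $\delta_0+W+O_p(1)$. $\square$

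### 6.2 Proof of Theorem 2

Each part constructs two priors for $\delta$. With probability tending to one, they lie in the stated class and have modes $0$ and $H$, respectively. An estimator with error below $H/2$ distinguishes these modes. The supremum in the theorem is therefore at least $(1-\mathrm{TV})/2-o(1)$, where TV is the total variation distance between the two marginal laws of the data. Increasing $r$ shrinks the class, so the bounds on $r^2$ may be taken as equalities.

**Part (a).** Let $N=\lfloor m/6\rfloor$. Divide $m-2N$ items equally between $0$ and $H$, placing a leftover item at $r$. For the other $2N$ items, draw $\xi\in\{0,1\}^{2N}$ uniformly subject to $\sum_i\xi_i=N\pm g$, and set

$$\delta_i=r(1-\xi_i)\quad(i\le N),\qquad\delta_i=H+r\xi_i\quad(N<i\le2N).$$

The count at $0$ minus the count at $H$ is $\pm g$. Both counts are at least $m/3-1$, and all others are at most $m/6+1$. The priors thus have the required properties.

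The two possible densities of each of these $2N$ observations overlap in mass $w=2\Phi(-r/2)$. The data can therefore be generated by erasing each $\xi_i$ independently with probability $w$, and then applying a randomization that is the same under both priors. After erasure, the numbers of surviving ones and zeros are sufficient, by exchangeability. They are independent, with laws $\mathrm{Bin}(N\pm g,1-w)$ and $\mathrm{Bin}(N\mp g,1-w)$.

By unimodality, the total variation distance between $\mathrm{Bin}(k,p)$ and $\mathrm{Bin}(k+1,p)$ is $p$ times the largest point probability of $\mathrm{Bin}(k,p)$. This is at most $C/\sqrt{k(1-p)}$. Since $w=\kappa^{1-\eta+o(1)}$, the triangle inequality gives

$$\mathrm{TV}\le Cg/\sqrt{mw}=C\sqrt{\kappa/w}\to0.$$

**The case $\kappa\asymp1$.** Use the same priors with $r$ constant. The binomial variances have order $N$, and the means differ between priors by $O(\sqrt N)$. By the local limit theorem, both joint laws assign probability at least $c/N$ to each of at least $cN$ common lattice points. Hence TV is bounded away from one.

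**Part (b).** The priors use two discrete distributions whose central masses differ but whose characteristic functions agree almost up to frequency $2\pi/r$. Quadrature is a standard source of lower bounds for mixtures (e.g., Wu & Yang, 2020). The rule used here comes from the measures of Clark (1972), and is verified directly.

Choose a constant $b>2$ with $\{(b-2)/(b+4)\}^2>1-\eta$. Define a probability density $w$ and a phase $\Theta_\beta$ by

$$w(x)=c_w\Big(\frac{\cosh1-\cos x}{1+x^2}\Big)^2,\qquad\Theta_\beta(x)=bx+2\arctan(\beta x),\quad1\le\beta\le2.$$

On the real line, $w(x)\asymp(1+x^2)^{-2}$ and $|w'|\le Cw$. The function $w$ is entire, because its singularities at $\pm i$ are removable. It satisfies $|w(z)|\le Ce^{2|\operatorname{Im}z|}|z|^{-4}$ for $|z|\ge2$.

For integers $j$, define $x_j=x_j(\beta)$ by $\Theta_\beta(x_j)=2\pi j$, and put $p_j(\beta)=2\pi w(x_j)/\Theta_\beta'(x_j)$. Then $x_0=0$, and adjacent nodes are between $2\pi/(b+4)$ and $2\pi/b$ apart. We claim that

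$$\sum_jp_j(\beta)e^{i\omega x_j}=\int w(x)e^{i\omega x}dx\qquad\text{for }|\omega|\le b-2. \tag{8}$$

Regard $2\pi w(x)e^{i\omega x}/\Theta'_\beta(x)$ as a function of $y=\Theta_\beta(x)$, and sum its translates by multiples of $2\pi$. The sum is continuous and periodic, with Fourier coefficients

$$\int w(x)e^{i(\omega+kb)x}\Big(\frac{1+i\beta x}{1-i\beta x}\Big)^kdx,\qquad k\in\mathbb Z.$$

For $k\ge1$, the last factor is analytic and bounded by one in the upper half-plane, and $\omega+kb\ge2$. Closing the contour there shows that the coefficient vanishes. For $k\le-1$, use the lower half-plane. The periodic function is thus constant, and its value at $y=0$ gives (8). In particular, $\sum_jp_j(\beta)=1$.

Put $\ell=r(b+4)/(2\pi)$ and $T=(b-2)/\ell$. Then $\ell\to0$ and $T^2=(1+c)\log\kappa$ for some $c>0$. Let $\mu_\beta$ assign mass $p_j(\beta)$ to $\ell x_j$, and let $f_\beta=\mu_\beta*\phi$. The atoms of $\mu_\beta$ are at least $r$ apart. For large $m$, every $t$ is within distance one of an atom, so

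$$f_\beta(t)\ge c\ell^4(1+t^2)^{-2}. \tag{9}$$

Let $D(\omega)$ be the difference of the characteristic functions of $\mu_1$ and $\mu_\beta$. By (8), it vanishes on $[-T,T]$. Implicit differentiation gives $|\partial_\beta x_j|\le1/b$, and hence $p_j+|\partial_\beta p_j|\le C(1+x_j^2)^{-2}$. Since $\sum_j(1+x_j^2)^{-1}\le C$, termwise differentiation gives

$$|D^{(k)}(\omega)|\le C(\beta-1)(1+|\omega|),\qquad k=0,1,2.$$

By (9) and Plancherel's theorem, the chi-square divergence between $f_1$ and $f_\beta$, in either direction, is at most

$$C\ell^{-4}\int\big|(1-\partial_\omega^2)\{D(\omega)e^{-\omega^2/2}\}\big|^2d\omega\le C(\beta-1)^2T^9e^{-T^2}. \tag{10}$$

We have $p_0(\beta)=2\pi w(0)/(b+2\beta)$ and $g=o(m)$. Thus $\beta$ can be chosen so that $m\{p_0(1)-p_0(\beta)\}=20g$, and then $\beta-1=O(g/m)$.

Under the first prior, draw the $\delta_i$ independently as follows. With probability $2/5$ each, take $0$ or $H$. With probability $1/10$ each, draw from $\mu_1$ or from $\mu_\beta$ translated by $H$. Under the second prior, interchange $\mu_1$ and $\mu_\beta$.

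The probability that any draw is more than $H/3$ from its own center is at most $Cm(\ell/H)^3=o(1)$. Outside this event, $\delta$ has separation at least $r$ and lies in $[-2H,2H]^m$. The numbers of draws placed exactly at their own center, $0$ or $H$, have a difference with mean $\pm2g$ and variance at most $m=o(g^2)$. Each of these numbers is at least $2m/5-o_p(m)$, and all other draws together number at most $m/5+o_p(m)$. The priors therefore have the required modes and margins.

By joint convexity, (10) also bounds the chi-square divergence between the two marginal laws of one observation. Multiplied by $m$, this bound is $O(\kappa T^9e^{-T^2})=o(1)$. The observations are independent under each prior, so $\mathrm{TV}\to0$. $\square$

### 6.3 Proof of Corollary 1

For the upper bound, make the same reductions as in the proof of Theorem 1, and use the level $u\in[1,2)$. Then $L_u=O(\log m)$ and $S\ge g\ge\kappa$. Lemma 2 gives $E=O(\sqrt S\log m)$ in case (a), and $E=O(\sqrt S\,\kappa^{1/2-c}\log m)$ in case (b). In both cases $E=o(S)$. An atom of count $S$ therefore has a partner of count $S-o(S)$, which implies $S\le2s$.

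Lemma 3 in case (a), and Lemma 2 in case (b), now bound the differences between partners' counts by $o(g)$. Thus (P) holds. Since $g\ge2g_0$ for large $m$, Step 2 is used and succeeds.

For the lower bound, apply Theorem 2 to $s$ items. Give the other items fixed, distinct values that are sufficiently far from these items and from each other. $\square$

### 6.4 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $\xi$ be the normal limit, let $k_i^*$ be the limit of $\sqrt n\,k_i$, and let $\epsilon$ be the separation of $\delta$. Suppose that items $j$ and $l$ share a non-modal value. Consider the event that the modal coordinates of $\xi$ are pairwise more than $3\max_ik_i^*$ apart and that $|\xi_j-\xi_l|<k_l^*/2$. It is open and nonempty, so it has positive probability.

By the portmanteau theorem, the following hold together with probability bounded away from zero: $Q(t)\le1$ whenever $|t-\delta_0|\le\epsilon/2$, and $Q(\hat\delta_j)>1$. Every maximizer is then more than $\epsilon/2$ from $\delta_0$. $\square$

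**Proof of Proposition 2.** By increasing $r$, assume that $r^2=C\sqrt m/g\to\infty$. Below, items are placed near $0$ and $H$. Take $H$ so large that, with probability tending to one, the two sets contribute to $Q$ on disjoint regions, and the second region is more than one original unit from zero. It suffices to treat subsequences on which $z\ge2r$ or $z<2r$.

If $z\ge2r$, put $\lfloor0.3m\rfloor$ items at each of $H$ and $H+r$, and the rest at zero. Near zero, $Q\le0.4m+2$. Since $K(1/4)>0.8$ and $z\to\infty$, we have $Q(H+r/2)>0.48m$ with probability tending to one. The estimator selects the wrong region.

If $z<2r$, put $N=\lfloor(m-g)/2\rfloor$ items at $H$ and the rest at zero. For $Z\in\mathbb R^N$, let $Q^*(Z)=\max_t\sum_iK\{(Z_i-t)/z\}$. It suffices to show that

$$P\{Q^*(Z')>Q^*(Z)+g+1\}\ge c \tag{11}$$

for independent standard normal vectors $Z$ and $Z'$.

First, with probability tending to one, a maximizer $\hat t$ for $Z'$ lies in a fixed bounded interval. For $z\ge3$, use $\min\{x^2,1\}\le1-K(x)\le3x^2$. The total loss $\sum_i(1-K)$ is at most $4N/z^2$ at zero. It is at least $8N/z^2$ for $|t|>5$, because at least $0.9N$ coordinates lie in $[-2,2]$. For $1\le z<3$, the objective is at least $cN$ at zero. At $t$ it is at most $\#\{i:|Z_i'|>|t|-3\}$, which is smaller when $|t|$ exceeds a large constant.

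By the Glivenko–Cantelli theorem, at least $cN$ coordinates then lie in $[\hat t+1/4,\hat t+1/2]$ with probability tending to one. Multiply $Z'$ and $\hat t$ by $1-a$, where $a=B/\sqrt N$ and $B$ is a constant. No term of the objective decreases, and each of these $cN$ terms increases by at least $ca/z^2$. For sufficiently large $B$,

$$Q^*\{(1-a)Z'\}-Q^*(Z')\ge cB\sqrt N/z^2\ge cBg>g+1.$$

By symmetry, $P\{Q^*(Z')\ge Q^*(Z)\}\ge1/2$. The event in (11) thus has probability at least $1/2-o(1)$ when $Z'$ is replaced by $(1-a)Z'$. The likelihood ratio of this contracted law to the original has second moment at most $(1-4a^2)^{-N/2}=O(1)$. The Cauchy–Schwarz inequality now gives (11). $\square$
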